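# Convex by Construction: Polynomial-Size Architectures Lose a Nearly $\sqrt n$ Factor in the Worst Case, Unless the Polynomial Hierarchy Collapses

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard-constrained learning usually handles convexity through descriptions that are convex for every parameter value, such as conic programs inside projection layers and input-convex networks. Universal approximation theorems do not say what these descriptions lose when their size is limited. We determine the worst-case loss on centrally symmetric sets up to a factor $n^\epsilon$, assuming $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. For every $\epsilon>0$, we construct a class of symmetric polytopes in $\mathbb R^n$ that admit polynomial-time separation and projection. Every polynomial-size architecture that is convex by construction fails, for infinitely many $n$, to approximate some member of the class within a factor $n^{1/2-\epsilon}$. One ellipsoid achieves $O(\sqrt n)$, so the exponent is optimal. Under the same assumption, the bound holds for all polynomial-size families of Euclidean projection layers, and for polynomial-size semidefinite lifts with arbitrary real coefficients. The polytopes are built by applying a list decoder on both sides of convex duality.

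## 1 Introduction

A network that satisfies its specification for every value of its weights can be trained freely and deployed without a separate verification step. Min and Azizan (2024) showed that this guarantee is compatible with universal approximation. Their HardNet-Aff layer enforces affine constraints of full row rank in closed form. Their HardNet-Cvx layer projects onto a general convex set, and they propose to implement it with differentiable convex solvers. They leave fast projections for more general constraints, and other inductive biases, to future work.

Such a solver accepts a set written in a modeling language whose rules guarantee convexity. The same principle is used when convexity is the inductive bias: an input-convex network has sign restrictions that make it convex for all admissible weights. In both settings, a convex object that is cheap to compute might have no short description in the language, even approximately. A projection layer must then use a smaller set and give up feasible outputs.

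Known lower bounds concern particular languages, such as linear programs, and leave open whether a richer one would suffice. We therefore ask:

> *Can any architecture that is convex by construction capture all tractable convex sets at polynomial size?*

We show that none can, unless the polynomial hierarchy collapses. In the worst case, none improves on a single ellipsoid by a polynomial factor.

**Contributions.** The lower bounds below assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and hold in infinitely many dimensions.

- **We prove a lower bound for all convex architectures.** Every polynomial-size architecture that is convex by construction loses a factor $n^{1/2-\epsilon}$ on some tractable symmetric polytope (Theorem 5). For our class of polytopes, the complexity assumption is also necessary.
- **We show that the exponent is optimal.** Ellipsoids achieve $3\sqrt n$. Unconstrained ReLU networks of polynomial size approximate the same convex targets accurately (Proposition 6).
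- **We derive limits on general-purpose projection layers.** Any polynomial-size family of Euclidean projections onto convex sets overconstrains some tractable polytope by a factor $n^{1/2-\epsilon}$. The same factor is lost by polynomial-size semidefinite lifts, whatever their coefficients (Corollaries 7 and 8).

## 2 Related Work

**Neural Networks with Hard Constraints.** Differentiable optimization layers (Amos and Kolter, 2017; Agrawal et al., 2019) accept quadratic programs or disciplined convex programs (Grant et al., 2006). Work following HardNet treats arbitrarily many affine constraints (Zhao et al., 2026), second-order cone constraints (Oh et al., 2026), and nonlinear constraints through repeated linearization (Goertzen et al., 2026). These methods start from an explicit constraint description. We study which convex sets have short descriptions that guarantee convexity.

**Convex Architectures.** Input-convex networks were introduced by Amos et al. (2017), and Liu et al. (2026) add conic units to them. The closest earlier result is due to Hertrich and Loho (2024). Using the theorem of Rothvoß (2017), they show that piecewise linear input-convex networks need exponential size for maximum weight matching, a convex function computable in polynomial time. Their bound is unconditional, but it concerns one architecture and approximation factors tending to one.

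**Extended Formulations.** Braun et al. (2015) show that small linear programs cannot approximate certain small semidefinite programs. Superpolynomial semidefinite lower bounds are known for polytopes of NP-hard problems (Lee et al., 2015) and by counting (Briët et al., 2015). Table 1 compares the closest results with ours.

| Result | Model | Hard instance is tractable | Factor excluded | Assumption |
|---|---|---|---|---|
| Hertrich and Loho (2024) | Input-convex networks | Yes | $1+o(1)$ | None |
| Braun et al. (2015) | Linear lifts | Yes | Polynomial | None |
| Lee et al. (2015) | Semidefinite lifts | No (NP-hard) | Constant | None |
| This paper | Any convex architecture | Yes | $n^{1/2-\epsilon}$ | $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ |

*Table 1: Lower bounds against polynomial-size convex descriptions. Each factor is in the sense of the cited work.*

**Verification.** Deciding convexity is NP-hard already for quartic polynomials (Ahmadi et al., 2013). This does not settle our question, since a function that is hard to verify might be close to another whose convexity is evident. We rule out the existence of such a replacement, regardless of the time allowed for finding it.

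**Coding Theory.** Our construction uses the interpolation algorithm of Sudan (1997). It also borrows the pairwise checking of a symmetric matrix from verifiable secret sharing (Cramer et al., 2000), and the idea of guessing one correct local view from the decoding of direct product and tensor codes (Impagliazzo et al., 2010; Gopalan et al., 2011).

## 3 Preliminaries

### 3.1 Notation

We write $[k]=\{1,\dots,k\}$. The Euclidean norm is $\|\cdot\|$ and its unit ball is $\mathbb B$. For a convex body $K=-K$, the norm with unit ball $K$ is $\|\cdot\|_K$. The *separation problem* for $K$ is to decide whether a rational point lies in $K$ and, if it does not, to return a valid inequality that it violates.

The class $\mathsf{NP/poly}$ is nondeterministic polynomial time with polynomial advice. If it contains $\mathsf{coNP}$, the polynomial hierarchy collapses (Yap, 1983).

### 3.2 Convex Optimization with Oracles

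We use the following facts from Grötschel et al. (1988, Theorems 6.4.9, 6.5.11 and 4.3.13).

**Theorem 1 (Ellipsoid Method).** *The following tasks take deterministic oracle-polynomial time.*

1. *For a rational polytope with a known bound on the bit length of its vertices or inequalities: exact separation given exact linear optimization, and conversely.*
2. *For such a polytope with either oracle: writing a rational point of it as a convex combination of vertices.*
3. *For a convex function on $\mathbb R^n$ with an approximate evaluation oracle: minimizing it to prescribed accuracy over a convex body that has a membership oracle and known inscribed and enclosing balls.*

### 3.3 Minimum Distance of Codes

Let $\mathcal D\subseteq\mathbb F_2^\ell$ be a linear code, given as the column space of an $\ell\times\ell$ matrix, and let $d\in[\ell]$. Fix an integer $t\ge 2$. The pair $(\mathcal D,d)$ is *near* if some nonzero word has weight at most $d$. It is *far* if every nonzero word has weight greater than $td$.

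**Theorem 2 (Cheng and Wan, 2012).** *For every fixed $t$, a deterministic polynomial-time reduction maps satisfiable formulas to near pairs and unsatisfiable formulas to far pairs.*

Dumer et al. (2003) first proved this under randomized reductions.

## 4 The Cost of Convexity by Construction

### 4.1 Convex Architectures

Our definition places no restriction on the internal structure of a model.

**Definition 3.** A *polynomial-size architecture* consists, for each $n$, of functions $g_\theta:\mathbb R^n\to\mathbb R$ indexed by strings $\theta$ of length $\operatorname{poly}(n)$. One algorithm, with $\operatorname{poly}(n)$ advice, must evaluate $g_\theta(x)$ to accuracy $2^{-b}$ in time polynomial in $n$, $b$ and the bit length of $x$. The architecture is *convex by construction* if every $g_\theta$ is convex.

Input-convex ReLU networks of polynomial size and precision are an example. So is any family whose convexity is established by short, efficiently checkable proofs: include the proof in $\theta$, and set $g_\theta=0$ when the check fails.

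**Definition 4.** A class of polytopes is *tractable* if the following hold.

- Every member $K\subset\mathbb R^n$ satisfies $K=-K$ and $n^{-1}\mathbb B\subseteq K\subseteq n\mathbb B$.
- Every member is defined by inequalities of $\operatorname{poly}(n)$ bits each, and has a description of length $\operatorname{poly}(n)$.
- One polynomial-time algorithm solves the separation problem from the description.

There may be exponentially many inequalities, and valid descriptions need not be easy to recognize. By Theorem 1, both $\|\cdot\|_K$ and the Euclidean projection onto $K$ can be computed to any precision in polynomial time.

We say that $g$ *fits $K$ within a factor $\Gamma$* if

$$g\le 0\ \text{ on } K\qquad\text{and}\qquad g\ge1\ \text{ outside }\Gamma K .$$

For example, the convex function $\|\cdot\|_K-1$ fits $K$ within a factor $2$. Our main result shows that no convex architecture comes close to this on every tractable class; see Appendix A.3 for a proof.

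**Theorem 5.** *For every $\epsilon\in(0,1/2)$ there is a tractable class $\mathcal K_\epsilon$ with the following properties.*

1. *Suppose $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$. For every polynomial-size architecture that is convex by construction, there are infinitely many $n$ for which some $K\in\mathcal K_\epsilon$ in $\mathbb R^n$ is not fit within a factor $n^{1/2-\epsilon}$ by any $g_\theta$.*
2. *Suppose $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. Then some such architecture contains $\|\cdot\|_K-1$ for every $K\in\mathcal K_\epsilon$.*

The next statement shows that the exponent is optimal and that the loss is caused by the convexity guarantee; see Appendix A.4.

**Proposition 6.** *Let $K\subset\mathbb R^n$ belong to a tractable class.*

1. *A function $\|Mx\|-5/4$, where the entries of $M$ have $O(\log n)$ bits, fits $K$ within a factor $3\sqrt n$.*
2. *An unconstrained ReLU network of polynomial size approximates $\|\cdot\|_K$ to accuracy $1/n$ on $[-n^2,n^2]^n$.*

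For constraints on output values, Min and Azizan (2024) turn any network close to a feasible target into a feasible model close to that target. Under our assumption, no such conversion exists at polynomial size when the constraint is convexity of the model itself.

### 4.2 Projection Layers and Semidefinite Lifts

A *polynomial-size projection family* consists of nonempty closed convex sets $\mathcal C_\theta\subseteq\mathbb R^n$ whose Euclidean projections can be evaluated as in Definition 3. It models an implementation of HardNet-Cvx by a general-purpose solver, with $\theta$ the program given to the solver. To guarantee outputs in $K$, one must choose $\mathcal C_\theta\subseteq K$.

**Corollary 7.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and fix $\epsilon\in(0,1/2)$. For every polynomial-size projection family and infinitely many $n$, some $K\in\mathcal K_{\epsilon/2}$ in $\mathbb R^n$ admits no $\theta$ with*

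$$n^{-1/2+\epsilon}K\subseteq\mathcal C_\theta\subseteq K .$$

Thus every layer in the family that is safe for $K$ misses a constant target lying deep inside $K$, however large the network before it. A projection written specifically for $K$, with convexity taken on trust, is not affected. Running that algorithm on all description strings does not give a projection family, because on an invalid string it need not project onto a convex set.

For semidefinite programs, we can remove all conditions on precision and conditioning. A *semidefinite lift of size $r$* expresses a set as an affine image of an affine section of the cone of $r\times r$ positive semidefinite matrices. Linear and second-order cone lifts are special cases, up to a polynomial change in size.

**Corollary 8.** *Assume $\mathsf{coNP}\not\subseteq\mathsf{NP/poly}$ and fix $\epsilon\in(0,1/2)$ and $c>0$. For infinitely many $n$, some $K\in\mathcal K_{\epsilon/2}$ in $\mathbb R^n$ has the following property: no set $\mathcal C$ with $K\subseteq\mathcal C\subseteq n^{1/2-\epsilon}K$ has a semidefinite lift of size at most $n^c$, even with arbitrary real coefficients.*

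Both corollaries are proved in Appendix A.5.

### 4.3 Constructing the Polytopes

We need a tractable polytope that contains exponentially many prescribed points and satisfies exponentially many prescribed inequalities. We start from a polyhedral substitute for the ball,

$$Q=\Big\{x\in\mathbb R^n:\ \sum_{i\in S}|x_i|\le\big\lceil\sqrt{|S|}\,\big\rceil\ \text{ for all }S\subseteq[n]\Big\}.$$

We then add the points and impose the inequalities; see Appendix A.1 for a proof.

**Lemma 9 (Two-Sided Decoding).** *Let $\lambda$ be an integer with $2\sqrt{1+\ln n}\le\lambda\le\sqrt n$. Let $U,V\subset n\mathbb B$ be finite sets of rational vectors of polynomial bit length. Suppose that:*

1. *given a rational $x$, one can list in polynomial time the members $y$ of $U$, and those of $V$, with $|\langle x,y\rangle|>\lambda\|x\|$;*
2. *$|\langle u,v\rangle|\le\lambda^3$ for all $u\in U$ and $v\in V$.*

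*Then the polytope*

$$K=\operatorname{conv}(\lambda Q\cup V\cup -V)\ \cap\ \{x:|\langle u,x\rangle|\le\lambda^3\text{ for all }u\in U\}$$

*contains $V$, satisfies $K=-K$ and $n^{-1}\mathbb B\subseteq K\subseteq n\mathbb B$, is defined by inequalities of polynomial bit length, and has polynomial-time separation.*

Our vectors will have length about $n^{1/4}$, and $\lambda$ will be a small power of $n$. Hence $K$ reaches out to about $n^{1/4}$ along $V$ and is cut at about $n^{-1/4}$ along $U$. These two uses of the decoder together give the exponent $1/2$.

For a code $\mathcal D$, let $\mathcal Z(\mathcal D)$ be the space of symmetric binary $\ell\times\ell$ matrices whose columns all lie in $\mathcal D$. The vectors are supplied by the following result; see Appendix A.2.

**Proposition 10.** *Fix $t\ge3$. For large $\ell$ and $d\in[\ell]$, put*

$$B=\ell^t,\qquad N=B^t,\qquad n=(NB)^2 .$$

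*There is a map $\phi$ from symmetric binary $\ell\times\ell$ matrices to $\mathbb Q^n$, computable in polynomial time from advice depending only on $(\ell,d)$, such that $\big|\|\phi(Z)\|^2-N\big|\le1$ and:*

1. *if $w\in\mathbb F_2^\ell$ has weight at most $d$, then $\langle\phi(Z),\phi(Z+ww^\top)\rangle\ge N/B^3$ for every $Z$;*
2. *if $(\mathcal D,d)$ is far, then $|\langle\phi(Z),\phi(Z')\rangle|\le B^3$ for distinct $Z,Z'\in\mathcal Z(\mathcal D)$;*
3. *if $(\mathcal D,d)$ is far, then from $\mathcal D$, the advice and a rational $x$, one can list in polynomial time the $Z\in\mathcal Z(\mathcal D)$ with $|\langle x,\phi(Z)\rangle|>B^3\|x\|$.*

To prove Theorem 5, we split $\phi(\mathcal Z(\mathcal D))$ into $U$ and $V$ according to one diagonal entry. For a far code, a model that fits $K$ is small on $V$ and large on a halfspace associated with each $u\in U$. Because the model is known to be convex, the second property can be checked by minimization. For a near code, each such halfspace contains a matching point of $V$, so every convex model fails half of the checks. The parameters of a good model would therefore certify that a formula is unsatisfiable.

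## 5 Conclusion

Unless the polynomial hierarchy collapses, guaranteeing convexity at polynomial size costs a factor of nearly $\sqrt n$ on tractable symmetric polytopes. No choice of efficiently computable units, cones or composition rules avoids this loss.

The result is a worst-case statement. Our polytopes have implicit descriptions, and their running-time exponent grows as $\epsilon$ decreases. Constraints given by a short list of affine inequalities are unaffected. It remains open whether Corollary 8 holds unconditionally, and what the right exponent is for nonsymmetric bodies, where ellipsoids guarantee only a factor $n$.

## Appendix A. Proofs

### A.1 Proof of Lemma 9

Cauchy–Schwarz gives $\mathbb B\subseteq Q$. The $k$-th largest absolute coordinate of a point of $Q$ is at most $\lceil\sqrt k\rceil/k\le2/\sqrt k$. Hence

$$\mathbb B\subseteq Q\subseteq 2\sqrt{1+\ln n}\,\mathbb B\subseteq\lambda\mathbb B .$$

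The stated inclusions for $K$ follow, and $V\subseteq K$ by hypothesis 2. Let $K_0=\operatorname{conv}(\lambda Q\cup V\cup-V)$. Its vertices have polynomial bit length, so $K_0$ and $K$ are defined by inequalities of polynomial bit length.

*Optimizing over $K_0$.* Sorting solves separation for $Q$, so Theorem 1 lets us optimize over $\lambda Q$. For an objective $y$, that optimum is at least $\lambda\|y\|$. Any point $\pm v$ that does better has $|\langle y,v\rangle|>\lambda\|y\|$ and is listed by hypothesis 1. We can therefore optimize over $K_0$ exactly. By Theorem 1, we can also separate from $K_0$ and decompose its points into vertices.

*Separating from $K$.* Given $x$, first separate it from $K_0$ if possible. Otherwise, write $x$ as a convex combination of vertices of $K_0$ and run the decoder for $U$ on each vertex.

Suppose $|\langle u,x\rangle|>\lambda^3$ for some $u\in U$. Then one of these vertices $x'$ has $|\langle u,x'\rangle|>\lambda^3$. By hypothesis 2, $x'\notin V\cup-V$, so $x'\in\lambda Q$ and $\|x'\|\le\lambda^2$. Thus $|\langle u,x'\rangle|>\lambda\|x'\|$, and $u$ is listed. Testing $x$ against the listed vectors completes the separation. ∎

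### A.2 Proof of Proposition 10

We encode each matrix as a subset of a universe of polynomial size, and then embed these subsets in $\mathbb R^n$. Throughout, $t$ is fixed and $\ell$ is sufficiently large.

**Test sets.** There are sets $S_1,\dots,S_B\subseteq[\ell]$ such that:

- **(S1)** every set of more than $td$ elements is disjoint from at most $\ell$ of the $S_i$;
- **(S2)** every set of at most $d$ elements is disjoint from at least $B/(2\ell)$ of the $S_i$.

To see this, omit each element from each $S_i$ independently with probability $\ell^{-1/d}$. A set as in (S1) is missed by $S_i$ with probability at most $1/B$. It therefore violates (S1) with probability at most $\binom B\ell B^{-\ell}\le1/\ell!$. A set as in (S2) is missed with probability at least $1/\ell$, and by the Chernoff bound it violates (S2) with probability at most $e^{-B/(8\ell)}$. A union bound over the $2^\ell$ sets proves existence.

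**The encoding.** Let $Z[i]$ be $Z$ with its columns outside $S_i$ set to zero. Take a field $\mathbb F$ of characteristic two with $N\le|\mathbb F|<2N$, and distinct elements $\beta_{\mathbf i}\in\mathbb F$ for $\mathbf i=(i_1,\dots,i_t)\in[B]^t$. For a binary $\ell\times\ell$ matrix $M$, let $p_M$ be the polynomial of degree less than $\ell^2$ whose coefficients are the entries of $M$. In the universe $\Omega=[B]^t\times\mathbb F^t$, define

$$T(Z)=\Big\{\big(\mathbf i,\ p_{Z[i_1]}(\beta_{\mathbf i}),\dots,p_{Z[i_t]}(\beta_{\mathbf i})\big):\ \mathbf i\in[B]^t\Big\}.$$

Then $|T(Z)|=N$, and $|\Omega|$ is polynomial in $\ell$.

**Lemma 11.**

1. *If $w$ has weight at most $d$, then $|T(Z)\cap T(Z+ww^\top)|\ge N/B^2$.*
2. *If $(\mathcal D,d)$ is far, distinct $Z,Z'\in\mathcal Z(\mathcal D)$ satisfy $Z[i]=Z'[i]$ for at most $\ell$ indices $i$, and $|T(Z)\cap T(Z')|\le B^2$.*
3. *If $(\mathcal D,d)$ is far, then given $P\subseteq\Omega$, one can list in polynomial time all $Z\in\mathcal Z(\mathcal D)$ with $|T(Z)\cap P|>B^2\sqrt{|P|}$.*

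*Proof.* For part 1, we have $(ww^\top)[i]=0$ whenever $S_i$ misses the support of $w$. By (S2), the intersection has at least $(B/2\ell)^t=N/(2^tB)\ge N/B^2$ elements.

For part 2, $Z-Z'$ has a nonzero column, whose weight exceeds $td$. By symmetry, $Z-Z'$ has more than $td$ nonzero columns. So (S1) bounds by $\ell$ the number of $i$ with $Z[i]=Z'[i]$. At most $\ell^t=B$ common elements use only such indices. For any other common element, $\beta_{\mathbf i}$ is a root of one of at most $B$ nonzero polynomials $p_{Z[i]}-p_{Z'[i]}$. The total is at most $B+B\ell^2\le B^2$.

For part 3, fix a matrix $Z$ satisfying the inequality. Call the pairs $(i,Z[i])$ *true* and all other pairs $(i,M)$ *false*. The algorithm has three steps, none of which uses knowledge of $Z$.

*Step 1: replacing field elements by matrices.* For $i\in[B]$, let

$$P_i=\{(\beta_{\mathbf i},s_h):(\mathbf i,s_1,\dots,s_t)\in P,\ h\in[t],\ i_h=i\},\qquad \Delta=\ell\sqrt{2t|P|}.$$

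More than $\Delta^2/(2\ell^2)\ge|P_i|$ monomials $X^aY^b$ satisfy $a+\ell^2b\le\Delta$. Linear algebra therefore gives a nonzero combination $R_i(X,Y)$ of them that vanishes on $P_i$. By factoring, compute the set $L_i$ of binary matrices $M$ such that $Y-p_M(X)$ divides $R_i$. This takes deterministic polynomial time because $|\mathbb F|$ is polynomial. We have $|L_i|\le\Delta/\ell^2$. Since $\deg R_i(X,p_M(X))\le\Delta$, the list contains every $M$ for which the graph of $p_M$ has more than $\Delta$ points in $P_i$.

An element $(\mathbf i,s_1,\dots,s_t)\in P$ *lifts* to the tuple $((i_1,M_1),\dots,(i_t,M_t))$ if each $M_h$ is the unique member of $L_{i_h}$ with $p_{M_h}(\beta_{\mathbf i})=s_h$. Let $E$ be the set of lifts, so $|E|\le|P|$.

An element of $T(Z)\cap P$ lifts to a tuple of true pairs unless one of its indices $i$ causes a failure. If $Z[i]\notin L_i$, then $i$ occurs in at most $\Delta$ elements of $T(Z)\cap P$. If $Z[i]\in L_i$, a failure requires another member of $L_i$ to agree with it at $\beta_{\mathbf i}$. This happens for at most $\ell^2|L_i|\le\Delta$ elements. Hence the number $m$ of tuples in $E$ consisting only of true pairs satisfies

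$$m>B^2\sqrt{|P|}-B\Delta\ge B\sqrt{|E|}. \tag{1}$$

*Step 2: finding a set with many true pairs.* For a sequence $\pi$ of at most $t$ pairs, let $e(\pi)$ count the tuples of $E$ that begin with $\pi$. For $\pi$ of length less than $t$, sort the pairs $v$ with $e(\pi v)>0$ by decreasing $e(\pi v)$. Let $\mathcal X(\pi,k)$ consist of the first $k$. There are polynomially many nonempty sets of this form. We claim that one of them contains more than $2\sqrt{\ell k}$ true pairs.

Suppose not. In the order associated with $\pi$, the $a$-th true pair $v_a$ then has rank $k\ge a^2/(4\ell)$. Thus $e(\pi v_a)\le e(\pi)/k\le4\ell\, e(\pi)/a^2$. There are only $B$ true pairs, so

$$\sum_{v\text{ true}}\sqrt{e(\pi v)}\le2\sqrt\ell\,(1+\ln B)\sqrt{e(\pi)}\le\ell\sqrt{e(\pi)} .$$

Apply this $t$ times, starting from the empty sequence. Since $e(\pi)\in\{0,1\}$ at length $t$, we obtain $m\le\ell^t\sqrt{|E|}$, contradicting (1).

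*Step 3: isolating the true pairs.* The algorithm processes every set from Step 2. Consider one such set $\mathcal X$ with $a>2\sqrt{\ell|\mathcal X|}$ true pairs. Since $|\mathcal X|\ge a$, we have $a>4\ell$.

Discard each pair $(i,M)$ unless all columns of $M$ lie in $\mathcal D$ and those outside $S_i$ are zero. No true pair is discarded. Join two remaining pairs $(i,M)$ and $(i',M')$, possibly equal, when

$$M_{rc}=M'_{cr}\qquad\text{for all }r\in S_{i'},\ c\in S_i .$$

Any two true pairs are joined, because $Z$ is symmetric. If $(i,M)$ is false, some column of $M-Z[i]$ indexed by $S_i$ is a nonzero codeword. This pair can be joined to the true pair $(i',Z[i'])$ only if $S_{i'}$ misses the support of that codeword. By (S1), each false pair has at most $\ell$ true neighbors.

Some true pair therefore has at most $\ell|\mathcal X|/a<a/4$ false neighbors. Let $\mathcal Y$ be its neighborhood, so $a\le|\mathcal Y|<5a/4$. Within $\mathcal Y$, a true pair has at least $a>|\mathcal Y|/2$ neighbors. A false pair has fewer than $\ell+a/4<|\mathcal Y|/2$.

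The algorithm tries every neighborhood and retains the members joined to more than half of it. For the neighborhood above, it retains exactly the $a$ true pairs. Since $a>\ell$, part 2 shows that these determine $Z$ within $\mathcal Z(\mathcal D)$, and Gaussian elimination recovers it. ∎

**The embedding.** Let $G$ be an $n\times|\Omega|$ matrix of independent uniform signs. For a fixed vector $\xi$ and $0<\eta\le1/2$, Achlioptas (2003) gives

$$\Pr\Big[\big|\|G\xi\|^2-n\|\xi\|^2\big|>\eta n\|\xi\|^2\Big]\le2e^{-n\eta^2/12}.$$

Apply this with $\eta=1/N$ to the at most $2^{2\ell^2+1}$ vectors $\mathbf 1_{T(Z)}\pm\mathbf 1_{T(Z')}$. Apply it also with $\eta=1/2$ to the at most $(2|\Omega|+1)^{N^2}$ vectors in $\{0,\pm1\}^\Omega$ that have at most $N^2$ nonzero entries. Since $n=N^2B^2$, some $G$ satisfies all these estimates.

Fix this $G$ and the sets $S_i$ as advice, and put $\phi(Z)=G\mathbf 1_{T(Z)}/\sqrt n$. Polarization gives

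$$\Big|\langle\phi(Z),\phi(Z')\rangle-|T(Z)\cap T(Z')|\Big|\le1 .$$

Together with Lemma 11, this proves the norm bound and parts 1 and 2 of the proposition.

For part 3, set $y=G^\top x/\sqrt n$, so that $\langle x,\phi(Z)\rangle=\sum_{\omega\in T(Z)}y_\omega$. Sort $\Omega$ by decreasing $|y_\omega|$, and let $P_k$ consist of the first $k$ elements. For $k\le N^2$, let $\xi$ carry the signs of $y$ on $P_k$ and vanish elsewhere. Then

$$\sum_{\omega\in P_k}|y_\omega|=\langle x,G\xi\rangle/\sqrt n\le\sqrt{2k}\,\|x\|.$$

Hence, for every $k$, the element of rank $k$ has $|y_\omega|\le\|x\|\sqrt{2/\min\{k,N^2\}}$.

Run the algorithm of Lemma 11 on every $P_k$. If $Z$ is never listed, the $a$-th element of $T(Z)$ in this order has rank at least $a^2/B^4$. As $a\le N$, it follows that

$$|\langle x,\phi(Z)\rangle|\le\sum_{a=1}^N\frac{\sqrt2B^2\|x\|}{a}\le B^3\|x\| .$$

Every required $Z$ is therefore listed, and any others are removed by direct evaluation. ∎

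### A.3 Proof of Theorem 5

**The class.** Take $t=\lceil7/\epsilon\rceil$ and the parameters of Proposition 10. Put $\Gamma=n^{1/2-\epsilon}$ and $\tau=N/B^3$. Since $\Gamma=B^{(t+1)(1-2\epsilon)}$ and $2\epsilon(t+1)>13$,

$$\Gamma B^9<\tau. \tag{2}$$

Call $j\in[\ell]$ *active* if some word of $\mathcal D$ is nonzero at $j$. For a far pair $(\mathcal D,d)$ and an active $j$, set

$$U=\{\phi(Z):Z\in\mathcal Z(\mathcal D),\ Z_{jj}=0\},\qquad V=\{\phi(Z):Z\in\mathcal Z(\mathcal D),\ Z_{jj}=1\}.$$

By Proposition 10, Lemma 9 applies with $\lambda=B^3$. Denote the resulting polytope by $K(\mathcal D,d,j)$. Its description consists of $\mathcal D$, $d$, $j$ and the advice for $\phi$. These polytopes, for all large $\ell$, form the tractable class $\mathcal K_\epsilon$.

**Proof of part 1.** Suppose that, in all sufficiently large dimensions, a polynomial-size convex architecture fits every member of $\mathcal K_\epsilon$ within a factor $\Gamma$. We build a nondeterministic polynomial-time verifier, with advice, that accepts far pairs and rejects near pairs. Theorem 2 then gives $\mathsf{coNP}\subseteq\mathsf{NP/poly}$. The finitely many small values of $\ell$ are handled by brute force.

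*The test.* For $u=\phi(Z)$, let

$$H_u=\{x\in n\mathbb B:\langle u,x\rangle\ge\tau\}.$$

This convex body contains $u+\mathbb B$, because $N-1\le\|u\|^2\le N+1$. Given $j$, $\theta$ and $Z\in\mathcal Z(\mathcal D)$, perform the following deterministic test.

- If $Z_{jj}=1$, evaluate $g_\theta(\phi(Z))$ to accuracy $0.1$. Pass if the estimate is at most $0.2$.
- If $Z_{jj}=0$, compute the minimum of $g_\theta$ over $H_{\phi(Z)}$ to accuracy $0.1$. Pass if the estimate is at least $0.8$.

Every $g_\theta$ is convex, so by Theorem 1 the minimization is correct and takes polynomial time for every $\theta$. The test does not use the decoder, and it is defined for all codes.

*Far pairs.* Let $j$ be active, and let $g_\theta$ fit $K=K(\mathcal D,d,j)$. Then $g_\theta\le0$ on $V\subseteq K$. For $u\in U$, we have $\langle u,x\rangle\le\Gamma B^9$ on $\Gamma K$. By (2), $H_u$ is disjoint from $\Gamma K$, so $g_\theta\ge1$ on $H_u$. Every $Z$ passes.

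*Near pairs.* Choose a nonzero $w\in\mathcal D$ of weight at most $d$, and an index $j$ with $w_j=1$. The map $Z\mapsto Z+ww^\top$ matches the members of $\mathcal Z(\mathcal D)$ having $Z_{jj}=0$ with those having $Z_{jj}=1$. For a matched pair, Proposition 10 shows that $v=\phi(Z+ww^\top)$ lies in $H_{\phi(Z)}$. If both matrices passed, we would have both $g_\theta(v)\le0.3$ and $g_\theta(v)\ge0.7$. Thus, for every $\theta$, at least half of $\mathcal Z(\mathcal D)$ fails.

*Fixing the samples.* We use the argument of Adleman (1978). Let $A$ be the matrix presenting $\mathcal D$. The linear map $Y\mapsto AYA^\top$ sends the symmetric binary matrices onto $\mathcal Z(\mathcal D)$. Indeed, choose $A'$ such that $AA'$ is the identity on $\mathcal D$. Then each $Z\in\mathcal Z(\mathcal D)$ equals $A(A'ZA'^\top)A^\top$. A uniform $Y$ therefore gives a uniform $Z$.

Fix $(\ell,d)$ and draw $s=\ell^2+|\theta|+1$ independent uniform symmetric matrices $Y_1,\dots,Y_s$. For a given near instance, its chosen index $j$ and a given $\theta$, all the matrices $AY_hA^\top$ pass with probability at most $2^{-s}$. There are at most $2^{\ell^2+|\theta|}$ pairs $(A,\theta)$. Some choice of $Y_1,\dots,Y_s$ therefore produces a failure for all of them. Add this choice to the advice.

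The verifier guesses a parameter $\theta_j$ for every active $j$. It accepts if all the matrices $AY_hA^\top$ pass for all $(j,\theta_j)$. It accepts every far pair and no near pair, as required.

**Proof of part 2.** Being far is a $\mathsf{coNP}$ property. If $\mathsf{coNP}\subseteq\mathsf{NP/poly}$, it has polynomial-length certificates that can be checked with advice. Let $\theta$ encode $(\mathcal D,d,j)$ and such a certificate, and include the data defining $\phi$ in the advice. Set $g_\theta=\|\cdot\|_{K(\mathcal D,d,j)}-1$ if the dimension matches, $j$ is active and the certificate is valid. Otherwise set $g_\theta=0$. Every $g_\theta$ is convex, and it can be evaluated by bisection with the separation algorithm. ∎

### A.4 Proof of Proposition 6

For part 1, the theorem of John (1948) gives a matrix $M_0$ with

$$K\subseteq\{x:\|M_0x\|\le1\}\subseteq\sqrt nK .$$

Its singular values lie in $[n^{-3/2},n]$. Rounding its entries to $O(\log n)$ bits gives $M$ with $\|(M-M_0)x\|\le\|M_0x\|/4$ for all $x$. Then $\|Mx\|\le5/4$ on $K$, and $\|Mx\|\ge9/4$ outside $3\sqrt nK$.

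For part 2, we use a variant of the median device of Lu et al. (2021). We may assume $n\ge3$. The function $\|\cdot\|_K$ is $n$-Lipschitz. Take $2n+1$ grids of mesh $\delta=n^{-3}$, shifted diagonally by multiples of $\delta/(2n+1)$. For each grid, ReLU ramps of width $\delta/(4n+2)$ compute in unary the coordinates of the cell containing $x$. These bits are exact unless a coordinate of $x$ lies inside a ramp. A polynomial-size Boolean circuit, simulated by ReLUs, then evaluates the norm at a corner of the cell to accuracy $n^{-2}$.

Each coordinate of $x$ lies inside a ramp of at most one grid. At least $n+1$ of the outputs therefore have error at most $n^{-3/2}+n^{-2}\le1/n$. The same holds for the median of all the outputs, which a ReLU sorting network computes. ∎

### A.5 Proofs of Corollaries 7 and 8

Put $m=\lceil n^{1/2-\epsilon}\rceil$, so that $m+1\le n^{1/2-\epsilon/2}$ for large $n$. Since $n^{-1}\mathbb B\subseteq K$, a point outside $(m+1)K$ is at distance at least $1/n$ from $mK$. If either corollary failed, the constructions below would fit every member of $\mathcal K_{\epsilon/2}$ of large dimension within a factor $m+1$, contradicting Theorem 5.

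**Corollary 7.** The functions $g_\theta(x)=n\operatorname{dist}(x,m\mathcal C_\theta)$ form a polynomial-size architecture that is convex by construction. If $n^{-1/2+\epsilon}K\subseteq\mathcal C_\theta\subseteq K$, then $K\subseteq m\mathcal C_\theta\subseteq mK$. Hence $g_\theta$ fits $K$ within a factor $m+1$. ∎

**Corollary 8.** We rescale the lift and round it, in the spirit of Briët et al. (2015). Suppose $K\subseteq\mathcal C\subseteq mK$, where $\mathcal C$ has a lift of size $r\le n^c$. Choose preimages of the vertices of $K$. Using one extra diagonal entry as a slack, impose a trace bound that they all satisfy. The feasible matrices now form a compact set, whose image $\mathcal C'$ still lies between $K$ and $mK$.

Restrict all matrices to the range of a feasible matrix of maximum rank, so that some feasible matrix is positive definite. After a congruence, the feasible matrix of maximum determinant is $I$. By optimality, every direction of the affine section has trace zero. Choose a Frobenius-orthonormal basis $D_1,\dots,D_k$ of these directions. Then

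$$\mathcal C'=\{x_0+L\xi:X(\xi)\succeq0\},\qquad X(\xi)=I+\sum_i\xi_iD_i .$$

A feasible $\xi$ satisfies $\|\xi\|\le\|X(\xi)\|_F\le\operatorname{tr}X(\xi)\le r+1$, and every $\xi$ with $\|\xi\|\le1$ is feasible. Since $\mathcal C'\subseteq n^2\mathbb B$, we get $\|x_0\|\le n^2$, $\|L\|\le n^2$, and $\|L\xi\|\le2n^2$ for feasible $\xi$. Define

$$h(x)=\min_{\|\xi\|\le r+1}\Big(\|x-x_0-L\xi\|+2n^2\max\{0,-\lambda_{\min}(X(\xi))\}\Big).$$

This function vanishes on $\mathcal C'$. If $\lambda_{\min}(X(\xi))=-s<0$, then $\xi/(1+s)$ is feasible, and replacing $\xi$ by it moves $L\xi$ by at most $2n^2s$. Hence $h(x)\ge\operatorname{dist}(x,\mathcal C')$.

Round $x_0$, $L$ and the $D_i$ to $O(\log n)$ bits, keeping the $D_i$ symmetric, so that the resulting function $\tilde h$ is uniformly within $1/(4n)$ of $h$. For any data of this form, $\tilde h$ is a partial minimum of a jointly convex function. It is therefore convex, and Theorem 1 evaluates it in polynomial time. The functions $2n\tilde h-1/2$ thus form a polynomial-size architecture that is convex by construction. The one obtained from the lift is at most $0$ on $K$ and at least $1$ outside $(m+1)K$. ∎
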